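# Model invalidation gives near-minimax regret in LQ control of gain-bounded scalar plants of unknown order

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adaptive control; Undermodelling; Model validation; Finite sample results; Regret

**Abstract.** Undermodelling detection suggests an adaptive scheme: use a model class until the data invalidate it, then move to a larger one. Carè, Campi, Csáji and Weyer asked how to build such a scheme, and whether a class that has not yet been invalidated is fit for use. We answer both questions for linear-quadratic (LQ) regulation of single-input single-output plants $Y=GU+He$. We assume that $G$, $H$ and $1/H$ are stable with a known gain bound, and that the noise is independent and sub-Gaussian, with a constant variance in a known range. No order bound, pole radius or decay rate is assumed. Over a known horizon $T$, our scheme has regret at most $\sqrt{DT}$ times a polylogarithmic factor. Here $D=1+\sum_k\min(k,T)(g_k^2+h_k^2)$ depends on the two impulse responses and is unknown to the scheme. For rational plants $D$ is at most proportional to the order, and it stays bounded for many plants of infinite order. A lower bound shows that the rate is optimal up to logarithms, even among controllers that are told the order.

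## 1. Introduction

Finite sample guarantees in system identification usually presuppose that the true system belongs to the model class. For the Sign-Perturbed Sums (SPS) method [2], the consequences of violating this premise were studied by Carè, Campi, Csáji and Weyer [1]. Their algorithm, UD-SPS, correlates the residuals with some extra regressors, and under a detectability condition it eventually rejects an inadequate class.

The concluding section of [1] proposes to use this mechanism for complexity control, replacing a class whenever it is invalidated, and leaves the construction open. It also names the main obstacle. A class that has survived a test may still be wrong, and one must know that using it does little harm.

In feedback control the obstacle takes two forms. First, invalidation requires probing. Probing is costly, and the right amount depends on the unknown complexity of the plant. Second, a narrow resonance can be almost invisible in the data and yet destabilize the loop. We overcome both difficulties for LQ regulation. Harm is measured by *regret*, the excess cost over the best controller that knows the plant.

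### 1.1. Aim and structure of the paper

We introduce an algorithm called UD-LQ. Under assumptions (A1) and (A2) below, it has the following properties, up to logarithmic factors and constants that depend on the gain bound.

- While a model class is not invalidated, the controllers built from it are nearly optimal for the true plant. No detectability condition is needed (Theorem 1).
- With high probability, a sufficiently rich class is never invalidated (Theorem 2).
- The regret, including all probing and all transitions between classes, is at most $\sqrt{DT}$. For plants of order $d$ this is at most $\sqrt{dT}$, however close the poles are to the unit circle (Theorem 3).
- No controller has a better worst-case rate (Theorem 4 and Corollary 1).

Section 2 states the problem, and Section 3 identifies the part of the undermodelling that matters for control. UD-LQ is defined and analysed in Section 4. Section 5 contains the lower bound, Section 6 discusses computation, and Section 7 concludes.

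### 1.2. Related literature

When the state is measured, $\sqrt T$ regret was obtained in [3,4], the optimal dependence on the dimensions in [5], and an infinite-dimensional extension in [6]. For output feedback, see the upper bounds in [7,8] and the lower bounds in [9]. These upper bounds deteriorate with a memory length, an inverse stability margin or a related system quantity. We know of no earlier $\sqrt T$ bound for output feedback that is uniform over all gain-bounded plants of a given order. Recent work on uncertain model structure includes order determination for adaptive observers [10], supervisory switching among finitely many candidates [11], and identification from a misspecified finite model set [12].

Several of our ingredients have precedents.

- Gradient steps on a Youla parameter driven by estimated disturbances are used in [7], which is the closest earlier result.
- Obtaining the gradient from a dedicated experiment is the principle of iterative feedback tuning [13].
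- Keeping a hypothesis until it is refuted is the principle of unfalsified control [14]. It is also used for model selection in contextual bandits [15], where adaptation to an unknown complexity has, in general, a polynomial price [16].
- Our predictor is a tempered Bayesian mixture, as in [17,18].
- Our limiter adapts the potential function of Spencer's balancing game [19].

## 2. The control problem

### 2.1. The set-up

Let $z$ denote the unit delay. The plant is initially at rest and obeys
$$Y=GU+He,\qquad G(z)=\sum_{k\ge1}g_kz^k,\qquad H(z)=1+\sum_{k\ge1}h_kz^k,$$
for $t=0,\dots,T-1$, with real coefficients. The user knows $T$ and a constant $\Gamma\ge2$ for which the following hold.

**(A1)** $G$, $H$ and $1/H$ are analytic and bounded in modulus by $\Gamma$ in the open unit disc.

**(A2)** The $e_t$ are independent, with mean zero and a common variance $\sigma^2\ge\Gamma^{-2}$, and $\mathbb E\exp(\lambda e_t)\le\exp(\lambda^2/2)$ for all real $\lambda$.

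A controller chooses $U_t$ from $Y_0,\dots,Y_t$ and independent internal randomness. Its cost and regret are
$$\mathcal J=\mathbb E\sum_{t<T}(Y_t^2+U_t^2),\qquad \mathrm{Reg}_T=\mathcal J-\mathcal J^*.$$
Here $\mathcal J^*$ is the infimum of the cost over all controllers, including those that know the plant and the noise law. A different positive weight on $U_t^2$ can be absorbed by rescaling $U$ and $\Gamma$.

### 2.2. Notation and a measure of complexity

We identify a sequence $f$ with the function $\sum_kf_kz^k$ on the unit circle. We write $\|f\|$ for its Euclidean norm and $\|f\|_\infty$ for its supremum *on the circle*, also when $f$ is a signal. Thus $\|ff'\|\le\|f\|_\infty\|f'\|$.

The sequence $f_I$ keeps the coefficients with index in $I$ and sets the others to zero. The notations $f_{\le m}$ and $f_{>m}$ are analogous, and $[f]_+=f_{\ge0}$. The boldface version of a causal filter is its lower triangular Toeplitz matrix on the time interval at hand. Define
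$$⟦f⟧^2=\sum_k\min(|k|,T)\,|f_k|^2,\qquad D=1+⟦G⟧^2+⟦H⟧^2 .$$

The sum $\sum_kkg_k^2$ is the squared Hilbert–Schmidt norm of the Hankel matrix of $G$. It equals the area enclosed by the Nyquist plot, counted with multiplicity, divided by $\pi$ [20]. We say that the plant has *order at most $d$* if $G$ and $H$ have McMillan degree at most $d$. Both Hankel matrices then have rank at most $d$ and norm at most $\Gamma$, so
$$D\le1+2\Gamma^2d. \tag{1}$$
Also, $D$ is bounded in $T$ whenever $g_k,h_k=O(k^{-b})$ for some $b>1$.

The *flatness* of a signal is
$$\|x\|_\flat=\max_J\frac{\|x_J\|_\infty}{\sqrt{|J|}},$$
where $J$ ranges over the subintervals of $[0,T)$.

Put $L=\ln T$. In Sections 2–4 we assume $T\ge T_0(\Gamma)$, and $C$ denotes constants that depend only on $\Gamma$. We write $x\lesssim y$ if $x\le CL^cy$ for an absolute constant $c$. The elementary facts (F1)–(F5) are collected in the Appendix.

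### 2.3. The optimal controller

If the noise were measured, the law $U=Qe$ would give $Y=X_Qe$, where $X_Q=GQ+H$. Its stationary cost is $\sigma^2(\|X_Q\|^2+\|Q\|^2)$. Up to a constant factor, the gradient of this cost over causal $Q$ is
$$\nabla(Q)=Q+[\bar GX_Q]_+=\mathcal A(Q-Q^*),\qquad \mathrm{Id}\preceq\mathcal A\preceq(1+\Gamma^2)\mathrm{Id}, \tag{2}$$
where $\mathcal AQ=Q+[|G|^2Q]_+$ and $Q^*$ is the minimizer. The excess stationary cost of $Q$ is therefore comparable to $\|Q-Q^*\|^2$.

**Lemma 1.** *We have $\|Q^*\|\le\Gamma$. For $2\le m\le T$ there is a real polynomial $Q_m$ of degree at most $m$ such that*
$$\|Q_m\|_\infty\le CL^2,\qquad ⟦Q_m⟧^2\lesssim D,\qquad\|Q_m-Q^*\|^2\lesssim D/m .$$

**Proof.** Let $u=\frac12\ln(1+|G|^2)$, let $\tilde u$ be its conjugate function, and let $\Lambda=\exp(u+i\tilde u)$. This is the outer function with $|\Lambda|^2=1+|G|^2$. Put $\Psi=\overline{(G/\Lambda)}\,H$. Then $\|\Lambda^{-1}\|_\infty\le1$ and $\|\Psi\|_\infty\le\Gamma$. Moreover $Q^*=-\Lambda^{-1}[\Psi]_+$, because the gradient at this point is $[\bar\Lambda(\Psi-[\Psi]_+)]_+=0$. This proves the first claim.

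By (F3), $⟦\tilde u⟧=⟦u⟧\le⟦G⟧$. Since $w\mapsto\exp(-w)$ is 1-Lipschitz on $\mathrm{Re}\,w\ge0$, (F3) also gives $⟦\Lambda^{-1}⟧+⟦\Psi⟧\le C\sqrt D$. Set
$$Q_m=-(\Lambda^{-1})_{[0,m/2]}\,\Psi_{[0,m/2]}.$$
Both factors have supremum at most $CL$ by (F1). With (F3), this gives the first two bounds. Finally,
$$\|Q_m-Q^*\|\le\|\Psi_{>m/2}\|+CL\,\|(\Lambda^{-1})_{>m/2}\|,$$
and (F2) gives the third. □

**Lemma 2.** *Let $U^\circ$ be the restriction of $Q_Te$ to $[0,T)$. Every controller satisfies*
$$\mathrm{Reg}_T\lesssim\mathbb E\|U-U^\circ\|^2+D.$$

**Proof.** Let $X=GQ_T+H$, and let $M$ be the lower triangular part, including the diagonal, of $\mathbf G^\top\mathbf X+\mathbf Q_T$. Take any controller of finite cost and put $\delta=U-U^\circ$. Since $\mathbb E[\delta_te_u]=0$ for $u>t$,
$$\mathcal J(U)-\mathcal J(U^\circ)=2\,\mathbb E\langle\delta,Me\rangle+\mathbb E\big(\|\delta\|^2+\|\mathbf G\delta\|^2\big). \tag{3}$$
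The right-hand side lies between $-\|M\|_F^2$ and $\|M\|_F^2+(2+\Gamma^2)\mathbb E\|\delta\|^2$. It therefore suffices to show $\|M\|_F^2\lesssim D$.

For $u\le t$,
$$M_{tu}=\nabla(Q_T)_{t-u}-\sum_{v\ge T}g_{v-t}\,x_{v-u}.$$
The matrix $(g_{v-t})_{v\ge T,\,0\le t<T}$ has Frobenius norm $⟦G⟧$. The matrix $(x_{v-u})$ has operator norm at most $\|X\|_\infty$. Hence, by (2) and Lemma 1,
$$\|M\|_F\le\sqrt T\,\|\nabla(Q_T)\|+⟦G⟧\,\|X\|_\infty\lesssim\sqrt D.\qquad\square$$

## 3. Control in the presence of undermodelling

The usual analysis bounds the excess cost by the squared model error. A rough calculation shows why this is not enough here. A finite impulse response (FIR) model with $m$ lags, fitted to $N$ probing samples, has squared error about $m/N+D/m$. The resulting regret bound, $N+T(m/N+D/m)$, is of order at least $T^{2/3}$.

However, most of the model error is irrelevant. The next statement follows at once from (2).

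**Fact 1.** *For all causal square-summable $Q$ and $\hat X$,*
$$\|Q-Q^*\|\le\big\|Q+[\bar G\hat X]_+\big\|+\Gamma\,\|X_Q-\hat X\|.$$

Think of $\hat X$ as a model of the closed-loop response. The second term can be checked during normal operation, with no probing. The first involves $G$ only through the numbers $\sum_k\hat x_{j+k}g_k$. Under a white input of unit variance, these are the correlations of the output with the regressors
$$\psi_{t,j}=\sum_{k\ge1}\hat x_{j+k}U_{t-k},\qquad j\ge0 .$$

These regressors play the role of the extra regressors of UD-SPS, but they are chosen by the model itself. Their variances add up to $\sum_kk\hat x_k^2$, however many of them there are. One can thus hope to replace $m/N$ by $D/N$ in the calculation above, which would give $\sqrt{DT}$. Undermodelling that escapes both checks does not matter.

Fact 1 concerns the ideal law $U=Qe$. In reality $e$ must be reconstructed from the output, and this closes a loop around the unmodelled dynamics. The neglected tail of an impulse response is small in $\|\cdot\|$ but need not be small in $\|\cdot\|_\infty$, so the small-gain theorem does not apply. Instead, we force the *input* to be flat. A tail $F$ then produces an error of norm at most $\|F\|\,\|U\|_\infty\lesssim\|F\|\sqrt T$, whatever its resonances.

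## 4. UD-LQ: control with undermodelling detection

### 4.1. Formal definition of UD-LQ

Set
$$K=L^3,\qquad\eta=\frac1{1+\Gamma^2},\qquad\kappa=\lceil L^a\rceil,$$
where $a\ge1$ is an absolute constant that is fixed in the proof of Theorem 2. *No constant or exponent hidden in $\lesssim$ depends on $a$.*

Let $\mathcal P(m,\rho)$ be the convex set of real polynomials of degree at most $m$ with $\|\cdot\|_\infty\le\rho$. All projections are Euclidean. Draw independent uniform signs $\xi_0,\dots,\xi_{T-1}$.

The algorithm proceeds in rounds (Table 1) and stops at time $T$. The *model class of order $m$* consists of closed-loop responses with $2m$ lags and controllers with $m$ lags. The noise estimate $\hat e$ is defined in Table 2.

**Table 1. Pseudocode: UD-LQ.**

Start with $m=\lceil\sqrt T\rceil$, $n=2m$ and $Q=0$. Repeat the following round.

1. *Control.* On the interval $I$ of the next $n$ instants, apply $U_t=(Q\hat e_I)_t$.
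2. *Model.* For $0\le k\le2m$, compute $R_k=\frac1n\sum_{t\in I}Y_t(\hat e_I)_{t-k}$. Let $\hat X$ be the projection of $R/\max(R_0,\Gamma^{-2})$ onto $\mathcal P(2m,K^2)$. Put $S=\|(Y-\hat X\hat e_I)_I\|^2$.
3. *Probe.* On the interval $P$ of the next $N=\kappa m$ instants, apply $U_s=\xi_s$. Then apply $U=0$ for $2m$ instants. For $s\in P$ and $0\le j<2m$, let $w_{s,j}=\sum_{k\ge1}\hat x_{j+k}Y_{s+k}$. With $w_s=(w_{s,j})_j$, put
$$\hat\nabla=Q+\frac1N\sum_{s\in P}\xi_sw_s,\qquad V=\frac1{N^2}\sum_{s\in P}\|w_s\|^2+\frac{⟦\hat X⟧^2}{N}.$$
4. *Test.* Compute $Z=S+n(\|\hat\nabla\|^2+V)$.
   - If $Z>\kappa m$, the class is invalidated. Double $m$, then set $n=2m$ and $Q=0$.
   - Otherwise, replace $Q$ by the projection of $Q-\eta\hat\nabla$ onto $\mathcal P(m,K)$, and replace $n$ by $\lceil(1+\eta/2)n\rceil$.

The first term of $V$ is the mean square of a sign-perturbed version of the sum in $\hat\nabla$. As in SPS, it measures the uncertainty from the data.

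**Table 2. Pseudocode: noise reconstruction.**

1. *Predictor, run at every $t$.* Let $\pi$ be the prior under which $p$ is uniform on $\{1,\dots,T\}$ and $\theta$ is standard Gaussian in $\mathbb R^{2p}$. Put
$$f_t(\theta)=\theta^\top(Y_{t-1},\dots,Y_{t-p},U_{t-1},\dots,U_{t-p})^\top,\qquad d\pi_t\propto\exp\Big(-\tfrac14\sum_{u<t}(Y_u-f_u(\theta))^2\Big)d\pi .$$
Let $\hat f_t$ be a median of $f_t(\theta)$ under $\pi_t$. Let $r_t$ be $Y_t-\hat f_t$ clipped to $[-L,L]$.
2. *Test vectors, formed at the start of each control interval $I$.* For every interval $J\subseteq I$ and every $\omega=2\pi j/(8T)$ with $0\le j<8T$, take the two vectors $y=|J|^{-1/2}(\cos\omega t)_{t\in J}$ and $y=|J|^{-1/2}(\sin\omega t)_{t\in J}$, extended by zero to $I$. Let $\mathcal V$ consist of all $\pm y$ and all $\pm K^{-1}\mathbf Q^\top y$.
3. *Limiter, run at every $t\in I$.* With sums over $u\in I$, put
$$\Phi_t(x)=\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\exp\Big(\sum_{u<t}v_u\hat e_u+v_tx-\tfrac12\sum_{u\le t}v_u^2\Big),$$
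$$\hat e_t=\arg\min_{x\in\mathbb R}\big\{(x-r_t)^2+\Phi_t(x)\big\}.$$

The intervals of the last round are cut at $T$. A round that is not cut is called *complete*, and in such a round $2m\le n\le T$. Each order is used for at most $CL$ rounds, so there are at most $CL^2$ rounds in all.

### 4.2. Reconstruction of the noise

Let $\mathcal E=\sum_I\|(\hat e-e)_I\|^2$, where the sum is over all control intervals. Let $\mathcal F_t=\sigma(\xi,e_0,\dots,e_t)$.

**Lemma 3.** *For every realization,*
$$\|\hat e_I\|_\flat\lesssim1\ \text{ for all }I,\qquad\|U\|_\flat\lesssim1+\|\xi\|_\flat,\qquad\|U\|^2\lesssim T. \tag{4}$$
*If $D\le T$, then $\mathbb E\,\mathcal E\lesssim\sqrt{DT}$.*

**Proof.** *Flatness.* Within a control interval, write $\Phi_t^*=\Phi_t(\hat e_t)$, with initial value 1. Comparing the minimizer with $x=0$ gives $\Phi_t^*\le\Phi_{t-1}^*+r_t^2$. Hence $\Phi_t^*\le1+TL^2$.

The family $\mathcal V$ is symmetric and has at most $64T^3$ members, each of norm at most 1. Therefore $|\langle v,\hat e_I\rangle|\le CL$ for all $v\in\mathcal V$. By (F5), $\|\hat e_I\|_\flat\le CL$ and $\|U_I\|_\flat\le CKL$. Summing over the at most $CL^2$ rounds gives (4).

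*Error of the limiter.* By (A2), $\mathbb E[\Phi_t(e_t)\mid\mathcal F_{t-1}]\le\Phi_{t-1}^*$. Comparing the minimizer with $x=e_t$ therefore gives
$$\mathbb E\big[(\hat e_t-r_t)^2+\Phi_t^*\mid\mathcal F_{t-1}\big]\le\mathbb E\big[(e_t-r_t)^2\mid\mathcal F_{t-1}\big]+\Phi_{t-1}^* .$$
Telescoping in each control interval and using the triangle inequality, we obtain
$$\mathbb E\,\mathcal E\lesssim1+\mathbb E\|r-e\|^2. \tag{5}$$

*Error of the predictor.* Let $f_t=Y_t-e_t$ and $b_t(\theta)=f_t-f_t(\theta)$. Both are $\mathcal F_{t-1}$-measurable. Define
$$W_t=\int\exp\Big(-\tfrac14\sum_{u<t}\big[(Y_u-f_u(\theta))^2-e_u^2\big]\Big)d\pi .$$
By (A2),
$$\mathbb E\big[W_{t+1}/W_t\mid\mathcal F_{t-1}\big]\le\int\exp(-b_t(\theta)^2/8)\,d\pi_t\le1-\tfrac1{20}\min\{1,(f_t-\hat f_t)^2\}.$$
The last step holds because $|b_t(\theta)|\ge|f_t-\hat f_t|$ on at least half of the mass of $\pi_t$. Jensen's inequality then gives
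$$\mathbb E\sum_t\min\{1,(f_t-\hat f_t)^2\}\le-20\,\mathbb E\ln W_T. \tag{6}$$

We have $f=(1-1/H)Y+(G/H)U$. Take $p=\lceil\sqrt{DT}\rceil\le T$, and let $\theta_p$ contain the coefficients of these two filters at lags $1,\dots,p$. Then $\|\theta_p\|\le C$. By (F2) and (F3),
$$\|b(\theta_p)\|^2\le\frac{CD}p\big(\|Y\|_\infty^2+\|U\|_\infty^2\big).$$
By (4), (F1) and (F5), the bracket has expectation $\lesssim T$.

Keep only the component of order $p$ in $W_T$, and let $\Xi$ be its regressor matrix. The Gaussian integral gives
$$-\ln W_T\le\ln T+\tfrac14\sum_t\big[b_t(\theta_p)^2+2b_t(\theta_p)e_t\big]+\tfrac12\|\theta_p\|^2+\tfrac12\ln\det\big(\mathrm{Id}+\tfrac12\Xi^\top\Xi\big).$$
The last term is at most $p\ln(1+\|Y\|^2+\|U\|^2)$, and the cross terms have mean zero. Thus $-\mathbb E\ln W_T\lesssim DT/p+p\lesssim\sqrt{DT}$.

Finally, $|r_t-e_t|\le\min\{|f_t-\hat f_t|,2L\}+(|e_t|-L)_+$. With (6) and (A2), this yields $\mathbb E\|r-e\|^2\lesssim\sqrt{DT}$. Now apply (5). □

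### 4.3. What one round measures

In a given round, write $X=GQ+H$ and $B=m+\mathcal E+D$. Note that $\|X\|_\infty\le\Gamma(K+1)$.

**Lemma 4.** *There is an event $\Omega$ of probability at least $1-1/T$ on which $\|e\|_\flat+\|\xi\|_\flat\lesssim1$ and every complete round satisfies*
$$n\|\hat X-X_{\le2m}\|^2\lesssim B, \tag{7}$$
$$n\|X_{>2m}\|^2\lesssim S+B,\qquad S\lesssim nD/m+B, \tag{8}$$
$$n\|\hat\nabla-\nabla(Q)\|^2\lesssim S+B+nV, \tag{9}$$
$$V\lesssim\big(⟦\hat X⟧^2+D\big)/N. \tag{10}$$

**Proof.** We use (F5) for $e$ and $\xi$, and at most $CTL^2$ further concentration bounds. Each is taken with conditional failure probability $T^{-3}$, and $\Omega$ is the event that they all hold.

On $\Omega$, (4) and (F4) bound the free response of the plant from any time $t$:
$$\|(GU_{<t}+He_{<t})_{\ge t}\|^2\lesssim D. \tag{11}$$
Consequently,
$$Y_I=(Xe_I)_I+\zeta,\qquad\|\zeta\|^2\lesssim\mathcal E+D, \tag{12}$$
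where $\zeta$ is the restriction to $I$ of $GQ(\hat e-e)_I$ plus the free response.

*Proof of (7).* Condition on the past at the start of $I$. This fixes $X$, $m$ and $n$. The sum $\sum_{t\in I}(Xe_I)_t(e_I)_{t-k}$ is a quadratic form in $e_I$. Its mean is $\sigma^2(n-k)x_k$, and its matrix has Frobenius norm $\lesssim\sqrt n$. By Theorem 5, it deviates from its mean by $\lesssim\sqrt n$, for each $k\le2m$.

The remaining terms of $nR$ are the cross-correlation of $(Xe_I)_I$ with $(\hat e-e)_I$ and that of $\zeta$ with $\hat e_I$. By (F1) and (4), their total norm is at most
$$\|(Xe_I)_I\|_\infty\sqrt{\mathcal E}+\|\zeta\|\,\|\hat e_I\|_\infty\lesssim\sqrt{nB}.$$
Also, $\sum_{k\le2m}(k/n)^2x_k^2\lesssim m/n$. Therefore $n\|R-\sigma^2X_{\le2m}\|^2\lesssim B$.

Since $x_0=1$ and $\sigma^2\ge\Gamma^{-2}$, the divisor $\max(R_0,\Gamma^{-2})$ differs from $\sigma^2$ by $\lesssim\sqrt{B/n}$. By (F1), $X_{\le2m}\in\mathcal P(2m,K^2)$, so the projection does not increase the error. This proves (7).

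*Proof of (8).* By (12),
$$(Y-\hat X\hat e_I)_I-(X_{>2m}e_I)_I=\big((X_{\le2m}-\hat X)e_I+\hat X(e-\hat e)_I\big)_I+\zeta .$$
By (7), the right-hand side has squared norm $\lesssim B$.

Since $Q$ has degree at most $m$, we have $X_{>2m}=(G_{>m}Q+H_{>m})_{>2m}$. Thus $\|X_{>2m}\|^2\lesssim D/m$ by (F2). Together with $\|e_I\|_\infty^2\lesssim n$, this gives the second inequality in (8).

The Toeplitz matrix of $X_{>2m}$ on $I$ has operator norm $\lesssim1$. Its squared Frobenius norm is
$$\sum_{k>2m}(n-k)_+x_k^2\ge n\|X_{>2m}\|^2-⟦X⟧^2 .$$
By (F2) and (F3), $⟦X⟧^2\lesssim D+m$. The second part of Theorem 5 now gives the first inequality in (8).

*Proof of (9).* Let $P'$ be $P$ together with the $2m$ instants that follow it. Put $\alpha_j=(\hat x_{j+k})_{k\ge1}$, so that $\sum_j\|\alpha_j\|^2=⟦\hat X⟧^2$. For a sequence $y$, define $w_s(y)$ as in Table 1 with $y$ in place of $Y$, and let $\mathcal N(y)^2=\sum_{s\in P}\|w_s(y)\|^2$. This seminorm depends only on $y_{P'}$, and
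$$\mathcal N(y)\le⟦\hat X⟧\,\|y\|_\infty,\qquad\mathcal N(y)\le\sqrt{2m}\,\|\hat X\|_\infty\|y\|. \tag{13}$$
The first bound holds because the $j$th coordinates form a cross-correlation of $\alpha_j$ with $y$. The second holds because $w_s(y)$ is the Hankel matrix of $\hat X$ applied to $(y_{s+1},\dots,y_{s+2m})$.

On $P'$ we have $Y=G\xi_P+y^\circ$, where $y^\circ$ is the response to $e$ and to the inputs before $P$. Condition on all of $e$ and on the signs before $P$. This fixes $y^\circ$ and $\hat X$.

The $j$th coordinate of $\sum_s\xi_sw_s(G\xi_P)$ is $\sum_{s,u\in P}\xi_s\xi_uc_{s-u}$, where $c_l=\sum_{k\ge1}\hat x_{j+k}g_{l+k}$. Here $c_0=([\bar G\hat X]_+)_j$ and $\sum_lc_l^2\le\Gamma^2\|\alpha_j\|^2$. By Theorem 5, this coordinate differs from $Nc_0$ by $\lesssim\sqrt N\|\alpha_j\|$.

Hoeffding's inequality, applied to each coordinate, gives $\|\sum_s\xi_sw_s(y^\circ)\|\lesssim\mathcal N(y^\circ)$. By (13),
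$$\mathcal N(y^\circ)\le\mathcal N(Y)+\mathcal N(G\xi_P)\lesssim\mathcal N(Y)+⟦\hat X⟧\sqrt N .$$
Combining these bounds,
$$\|\hat\nabla-Q-[\bar G\hat X]_+\|^2\lesssim V.$$
Moreover, $\|Q+[\bar G\hat X]_+-\nabla(Q)\|\le\Gamma\|\hat X-X\|$. Now (9) follows from (7) and (8).

*Proof of (10).* On $P'$, the output is $G\xi_P+He_{P'}$ plus a free response. Apply the first bound of (13) to the former, noting that $|P'|\le3N$. Apply the second bound and (11) to the latter. This gives $\mathcal N(Y)^2\lesssim N⟦\hat X⟧^2+mD$, and (10) follows because $m\le N$. □

### 4.4. UD-LQ in the presence of undermodelling

The next theorem makes no assumption that the current class is rich enough.

**Theorem 1 (A class that is not invalidated is fit for use).** *Assume (A1) and (A2). On $\Omega$, every complete round satisfies $n\|Q-Q^*\|^2\lesssim Z+B$. Moreover, every round, complete or not, satisfies*
$$n\|Q-Q^*\|^2\lesssim\kappa m+\mathcal E+D. \tag{14}$$

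**Proof.** By (2), $\|Q-Q^*\|\le\|\hat\nabla\|+\|\hat\nabla-\nabla(Q)\|$. The first claim follows from (9).

In the first round of an order, $Q=0$ and $n=2m$, so (14) follows from $\|Q^*\|\le\Gamma$. Any other round is preceded by a complete round of the same order with $Z\le\kappa m$. In passing from that round to the present one, $n$ at most doubles and $Q$ moves by at most $\|\hat\nabla\|\le\sqrt{\kappa m/n}$. Hence (14) follows from the first claim, applied to the preceding round. □

### 4.5. UD-LQ with a sufficiently rich class

**Theorem 2 (No needless growth of the order).** *There is an absolute constant $a$ for which the following holds. Assume (A1), (A2) and $D\le T$, and put $m^*=\sqrt{DT}+\mathcal E$. On $\Omega$, no class of order $m\ge m^*$ is invalidated. In particular, every order used is at most $2m^*$.*

**Proof.** Consider a complete round with $m\ge m^*$. Then $B\le3m$ and $nD/m\le m$, so $S\lesssim m$ by (8).

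Put $\Delta=\sqrt n\,\|Q-Q_m\|$ and $X'=GQ_m+H$. By (F2),
$$⟦\hat X⟧\le⟦X'⟧+\sqrt{2m}\,\|\hat X-X'_{\le2m}\|.$$
Lemma 1, (F3) and (7) therefore give $⟦\hat X⟧^2\lesssim D+(m/n)(m+\Delta^2)$. Since $N=\kappa m$, (9) and (10) yield
$$nV+n\|\hat\nabla-\nabla(Q)\|^2\lesssim m+\Delta^2/\kappa. \tag{15}$$
The exponent hidden in (15) does not depend on $a$. If $a$ exceeds it, then for $T\ge T_0(\Gamma)$ the coefficient of $\Delta^2$, hidden factor included, is at most $1/16$.

Suppose that the round passes the test, and let $Q^+$ be the next controller. We have $Q_m\in\mathcal P(m,K)$ and $\|\mathrm{Id}-\eta\mathcal A\|\le1-\eta$. Thus
$$\|Q^+-Q_m\|\le(1-\eta)\|Q-Q_m\|+\eta\|\nabla(Q_m)\|+\eta\|\hat\nabla-\nabla(Q)\|.$$
Here $n\|\nabla(Q_m)\|^2\lesssim nD/m\le m$, and the next value of $n$ is at most $(1+\eta)n$. It follows that
$$\Delta^+\le\sqrt{1+\eta}\,\big(1-\tfrac34\eta\big)\Delta+CL^c\sqrt m\le\big(1-\tfrac14\eta\big)\Delta+CL^c\sqrt m .$$

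In the first round of order $m$ we have $\Delta^2\lesssim m$. By the contraction, $\Delta^2\lesssim m$ uniformly over all rounds of this order. Then $n\|\nabla(Q)\|^2\lesssim m$ by (2) and Lemma 1, and (15) gives $Z\lesssim m$. This last exponent is also independent of $a$. Taking $a$ larger than both exponents ensures $Z\le\kappa m$.

The final claim follows because the initial order is at most $2m^*$ and only orders below $m^*$ are doubled. □

### 4.6. The regret of UD-LQ

**Theorem 3 (Regret).** *There are an absolute constant $c$, and constants $C$ and $T_0$ that depend only on $\Gamma$, with the following property. For all $T\ge T_0$ and every plant and noise satisfying (A1) and (A2), UD-LQ achieves*
$$\mathrm{Reg}_T\le C\sqrt{DT}\,(\ln T)^c .$$
*In particular, $\mathrm{Reg}_T\le C\sqrt{dT}\,(\ln T)^c$ for every such plant of order at most $d$, simultaneously for all $d\ge1$.*

**Proof.** If $D>T$, then (4) gives $\mathrm{Reg}_T\le\mathcal J\lesssim T\le\sqrt{DT}$. So let $D\le T$, and work first on $\Omega$.

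Consider a control interval $I$ that starts at $t_0$. On $I$,
$$U-U^\circ=Q(\hat e-e)_I+(Q-Q_T)e_I-Q_Te_{<t_0}.$$
By the flatness of $e$, (F4) and Lemma 1,
$$\|(U-U^\circ)_I\|^2\lesssim\mathcal E+|I|\,\|Q-Q^*\|^2+D.$$
By Theorems 1 and 2, this is $\lesssim\kappa m^*$.

On a probing interval $P'$ we have $\|U_{P'}\|^2\le N$. In the same way as above, $\|U^\circ_{P'}\|^2\lesssim N+D\lesssim\kappa m^*$. There are at most $CL^2$ rounds, so $\|U-U^\circ\|^2\lesssim\kappa m^*$ on $\Omega$.

By (4) and (A2), $\mathbb E\|U-U^\circ\|^4\lesssim T^2$. By the Cauchy–Schwarz inequality, the complement of $\Omega$ contributes $\lesssim\sqrt T$ to $\mathbb E\|U-U^\circ\|^2$.

Lemma 3 gives $\mathbb E\,m^*\lesssim\sqrt{DT}$, so Lemma 2 yields $\mathrm{Reg}_T\lesssim\kappa\sqrt{DT}$. The last statement follows from (1). □

## 5. A lower bound

In this section all constants are absolute, $T$ exceeds an absolute constant, and the noise is standard Gaussian. The plants that we construct satisfy (A1) with $\Gamma=2$.

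**Theorem 4.** *Let $0<\alpha\le1/2$ and $1\le m\le\alpha^2T/L^2$, and let $H=1+\alpha z^m$. For every controller, even one that knows $m$ and $H$, there is a polynomial $G$ of degree at most $m$ such that*
$$G(0)=0,\qquad\|G\|_\infty\le1,\qquad\|G\|^2=\frac{\sqrt{m/T}}{\alpha L},\qquad\mathrm{Reg}_T\ge\frac{\alpha\sqrt{mT}}{2500\,L}.$$

**Proof.** We show that a controller with smaller regret would identify $G$ from too little input energy. Put $\varepsilon^2=\sqrt{m/T}/(\alpha L)$ and $\rho=\alpha\varepsilon\sqrt T$, so that $\rho^2=\alpha\sqrt{mT}/L$.

*A family of plants.* By (F5), at least half of the polynomials $\varepsilon m^{-1/2}\sum_{k=1}^m\pm z^k$ have supremum at most $\gamma=C\varepsilon\sqrt L$. Note that $\gamma^2=O(1/L)$.

A Hamming ball of radius $m/4$ contains at most a fraction $\exp(-m/8)$ of all sign vectors. Greedy selection, or an antipodal pair when $m$ is small, gives a family $\mathcal G$ of such polynomials with mutual distances at least $\varepsilon$ and
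$$|\mathcal G|\ge\max\{2,\tfrac12\exp(m/8)\}.$$

*The optimal input.* Fix $G\in\mathcal G$. Let $\mathbf G_s$ consist of the columns of $\mathbf G$ with index at least $s$, and let $\mathbf h_s$ be column $s$ of $\mathbf H$. Define
$$l_s=-\mathbf G_s^\top\mathbf h_s,\qquad k_s=(\mathrm{Id}+\mathbf G_s^\top\mathbf G_s)^{-1}l_s,$$
both extended by zero before time $s$.

A controller that knows the plant can recover $e$ causally and apply $U^*=\sum_sk_se_s$. In the expansion (3) around $U^*$, the linear term vanishes. Hence $U^*$ is optimal and $\mathrm{Reg}_T\ge\mathbb E\|U-U^*\|^2$.

We have $\|k_s-l_s\|\le\gamma^2\|l_s\|$. Also, $(l_s)_t=-\alpha g_{s+m-t}$ if $s<T-m$, and $l_s=0$ otherwise. The matrix $M_G$ with columns $l_s$ is thus linear in $G$, and
$$\|M_G\|\le\alpha\|G\|_\infty,\qquad\|M_G\|_F=\alpha\sqrt{T-m}\,\|G\|.$$

*Small regret identifies the plant.* Suppose that $\mathrm{Reg}_T<\rho^2/2500$ for every $G\in\mathcal G$. Then
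$$\big(\mathbb E\|U-M_Ge\|^2\big)^{1/2}\le(0.02+\gamma^2)\rho,\qquad\mathbb E\|U\|^2\le4\rho^2 .$$
By Markov's inequality, with probability at least $0.92$ both $\|U-M_Ge\|\le\rho/8$ and $\|U\|\le10\rho$.

By Theorem 5, $\|M_{G'-G}\,e\|\ge\rho/2$ for all $G'\ne G$ in $\mathcal G$, except with probability at most $2^{m+2}\exp(-cT/L)=o(1)$.

For each $G'\in\mathcal G$, the number
$$s(G')=\|U-M_{G'}\mathbf H^{-1}(Y-\mathbf G'U)\|$$
can be computed from the data. On the events above, $s(G)\le\rho/8$. For $G'\ne G$,
$$s(G')\ge\rho/2-\rho/8-4\alpha\gamma^2\|U\|>\rho/8 .$$
The minimizer $\hat G$ of $s$ therefore equals the true $G$ with probability at least $3/4$.

*The information bound.* Let $\mathbb P_G$ be the law of the data under $G$, and $\mathbb P_0$ the law under $G=0$. Some $G\in\mathcal G$ has $\mathbb P_0(\hat G=G)\le1/|\mathcal G|$. For this $G$, the data processing inequality gives
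$$\mathrm{KL}(\mathbb P_G\|\mathbb P_0)\ge\max\{0.13,\ \tfrac34\ln|\mathcal G|-\ln2\}\ge cm .$$
On the other hand,
$$\mathrm{KL}(\mathbb P_G\|\mathbb P_0)=\tfrac12\mathbb E_G\|\mathbf H^{-1}\mathbf GU\|^2\le8\gamma^2\rho^2=O(m/L).$$
This is a contradiction for large $T$. □

**Corollary 1 (Minimax regret).** *Fix $\Gamma\ge2$, and let $T\ge T_0(\Gamma)$ and $1\le d\le T$. Among the plants and noises satisfying (A1) and (A2), consider either those of order at most $d$ or those with $D\le1+d$. For both classes, the minimax regret lies between $c'\sqrt{dT}/L^2$ and $C(\Gamma)\sqrt{dT}\,L^c$, where $c,c'>0$ are absolute constants. UD-LQ attains the upper bound without knowing $d$.*

**Proof.** The upper bound is Theorem 3. For the lower bound, apply Theorem 4 with $\alpha=1/2$ and $m=\min\{d,\lfloor T/(4L^2)\rfloor\}$. The resulting plant has order at most $m$, and $D\le1+m/4+m\varepsilon^2\le1+d$. □

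**Remark 1 (The weight $k$ is critical).** By Theorem 3, the plants satisfying (A1) and $\sum_kk(g_k^2+h_k^2)\le2$ admit regret $\sqrt T$ up to logarithms. This fails if $k$ is replaced by $k^\beta$ with $0<\beta<1$. Indeed, apply Theorem 4 with $m=\lfloor T^{1/4}\rfloor$ and $\alpha=m^{-\beta/2}/2$. The resulting plant satisfies $\sum_kk^\beta(g_k^2+h_k^2)\le2$, and the regret is at least a constant times $T^{1/2+(1-\beta)/8}/L$.

## 6. Computational aspects of UD-LQ and practical usage

UD-LQ involves no search over pole locations. The law of $f_t(\theta)$ under $\pi_t$ is a mixture of $T$ Gaussians, whose parameters come from regularized least squares. Each step of the limiter minimizes a strongly convex function of one variable with $O(T^3)$ terms. The projections in Table 1 are semidefinite programs, by the bounded real lemma. The algorithm thus consists of polynomially many standard subproblems of polynomial size, which the analysis assumes to be solved exactly.

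The logarithmic exponents have not been optimized and are large. The results determine the attainable rate, but they do not supply a tuning for short records. Note also that $m$ is a working FIR length, and is not an estimate of the McMillan degree.

## 7. Conclusions and future work

For LQ regulation of gain-bounded scalar plants, the adaptive scheme envisaged in [1] exists and has minimax regret up to logarithmic factors. A model need not be accurate to be fit for this use. It suffices that it predicts the closed loop and passes a correlation test whose regressors it supplies itself. The worst-case cost of learning is governed by $D$, and ignorance of the order or of the pole radius costs at most logarithmic factors.

Several questions remain open. These include the exact logarithmic factors, multivariable or open-loop unstable plants, and an unknown gain bound. Our noise need not be symmetric, but it must have light tails and constant variance. It would be valuable to have a counterpart of Theorem 3 under the sole symmetry and independence assumptions of SPS.

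## Appendix. Useful results

**(F1)** If $J$ is an interval of at most $T+1$ integers, then $\|f_J\|_\infty\le CL\|f\|_\infty$. This is the $L^1$ bound for the Dirichlet kernel.

**(F2)** For $1\le m\le T$, $\|f_{\ge m}\|^2\le⟦f⟧^2/m$. If $f$ is a polynomial of degree at most $m$, then $⟦f⟧^2\le m\|f\|^2$. Both follow from the definition.

**(F3)** We have $⟦ff'⟧\le\|f\|_\infty⟦f'⟧+\|f'\|_\infty⟦f⟧$. If $\chi$ is $\lambda$-Lipschitz on the range of $f$, then $⟦\chi\circ f⟧\le\lambda⟦f⟧$.

To see this, let $\mathcal K_T\ge0$ be the Fejér kernel, whose Fourier coefficients are $(1-|k|/T)_+$. Parseval's identity gives
$$⟦f⟧^2=\frac T{4\pi}\int_{-\pi}^{\pi}\|f(\mathrm e^{i\tau}\,\cdot)-f\|^2\,\mathcal K_T(\tau)\,d\tau .$$
Both claims follow from the corresponding pointwise inequalities for differences.

**(F4)** If $F$ is causal, $t\le T$ and $x$ is supported on $[0,t)$, then $\|(Fx)_{\ge t}\|\le CL\,⟦F⟧\,\|x\|_\flat$.

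Indeed, split $[0,t)$ into the at most $CL$ intervals $J_j=\{u:2^j\le t-u<2^{j+1}\}$. Only lags of at least $2^j$ carry $x_{J_j}$ to time $t$ or later. By (F2), its contribution is at most $\|F_{\ge2^j}\|\,\|x_{J_j}\|_\infty\le⟦F⟧\,\|x\|_\flat$.

**(F5)** By Bernstein's inequality, the supremum of a polynomial of degree at most $T$ is at most twice its maximum modulus over $8T$ equispaced points of the circle. Hence, by a union bound, a sequence satisfying (A2) has $\|e\|_\flat\le C\sqrt{L+x}$ with probability at least $1-\exp(-x)$, for every $x>0$. This applies to uniform random signs as well.

**Theorem 5 (Hanson–Wright; [21, Theorems 1.1 and 2.1]).** *Let the entries of $e$ satisfy (A2), let $M$ be a fixed square matrix, and let $x\ge1$. With probability at least $1-4\exp(-x)$,*
$$|e^\top Me-\sigma^2\operatorname{tr}M|\le Cx\|M\|_F,\qquad\big|\,\|Me\|-\sigma\|M\|_F\big|\le C\sqrt x\,\|M\| .$$
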